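# A Data-Rate Theorem for Distributed Optimization and Control on Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of unstable linear sub-systems that are coupled through their inputs has to solve a distributed optimization problem in order to choose those inputs. We determine, up to constant factors, how much communication this takes in the worst case when the model is known offline and the performance must be uniform in the size of the network. Let the sub-systems have fixed dimension and spectral radius $\varrho>1$, and let the coupling matrix have condition number $\chi$. On every network of bounded degree, $O(\chi\ln\varrho)$ bits per link and sampling period suffice. On almost every large regular network, an explicit coupling forces $c\chi\ln\varrho-1$ transmissions per link and period. This holds even for event-triggered controllers with messages of unlimited length. On grids, $O(\ln\chi\,\ln\varrho)$ bits suffice. The lower bound follows from a result on static optimization: on tree-like expanders, no protocol with a size-independent horizon saves more than a constant factor in transmissions over the accelerated gradient method.

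## I. Introduction

In distributed optimal control, the sub-systems solve a coupled optimization problem in every sampling period, over links of limited data-rate. Pu, Zeilinger and Jones [1] showed that a progressive quantizer preserves the linear convergence of the proximal-gradient method and of its accelerated variant [2] on such problems. If $\gamma$ is the inverse condition number of the cost, their accelerated algorithm uses every link about $\gamma^{-1/2}\ln(1/\varepsilon)$ times to reach accuracy $\varepsilon$. Later work extended the design to other algorithms and shortened the messages [3]–[5].

It is not clear that so much communication is needed. In the control example of [1], the Hessian is fixed by the plant, and only the measured states change. The nodes could therefore precompute any function of the model. They could also stay silent in most rounds, and convey information through the timing of their messages.

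The known lower bounds do not exclude such savings. Some concern a restricted class of iterations or count only rounds [5], [6]. Others hold for all protocols but show no polynomial dependence on the condition number [7]–[9]. Bounds for computing linear functions over networks [10], [11] depend logarithmically on the precision and do not capture the cost of iterating.

The corresponding question in control is the minimal data-rate for stabilization. For a single loop, the data-rate theorem gives the sum of the logarithms of the moduli of the unstable eigenvalues [12], [13]. Its decentralized versions concern a fixed plant and are also expressed through the unstable modes [14], [15]. The condition number of the input matrix plays no role in them, and event-triggering can reduce the number of transmitted bits further [16]. These results allow the bound on the state to deteriorate as sub-systems are added.

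We require this bound to be independent of the size of the network, and obtain a different law. The contributions are the following.

- **Optimization.** For an explicit least-squares problem on a tree-like expander, every protocol whose horizon does not grow with the network needs $\Omega(\gamma^{-1/2}\ln(1/\varepsilon))$ transmissions per link (Theorem III.7). The Hessian is public, each node holds one real number, and messages have unlimited length. The accelerated iteration used in [1] is therefore optimal.
- **Data-rate theorem.** For sub-systems of fixed dimension and large $\chi\ln\varrho$, the worst-case rate for size-independent stabilization is $\Theta(\chi\ln\varrho)$ (Theorem IV.2). Up to constants, this is the classical rate multiplied by the condition number. On expanders of logarithmic girth, a rate below the threshold forces the state variance to grow polynomially with the number of nodes.
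- **Topology.** On grids, the factor $\chi$ can be replaced by $\ln\chi$, for every coupling matrix.

All rates are averages over links and time. We do not optimize the constants or the dependence on the local dimension.

## II. Preliminaries

### A. Notation

The network is a connected graph $G$ with $M$ nodes and degree at most $d$. The set $\mathcal N_i$ consists of $i$ and its neighbours. Every edge gives two links $i\to j$ and $j\to i$, and $i$ is the *tail* of $i\to j$. The Euclidean norm and the operator norm are denoted by $\|\cdot\|$. For a random vector $v\in\mathbb R^n$, we write $|v|_{\rm rms}=(\mathbb E\|v\|^2/n)^{1/2}$.

### B. Communication model

A protocol runs in synchronous rounds. In each round, a node either sends a message to a given neighbour or stays silent. Its decisions, messages and output are arbitrary measurable functions of its data, of what it has observed so far, and of random coins, which may be shared. Silence is observed and costs nothing.

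The *transmission load* is the expected number of messages divided by the number of links. Here a message may be any real vector. If messages are non-empty binary strings, the *bit load* is their expected total length divided by the number of links. The bit load is at least the transmission load.

### C. Tree-like expanders

Let $d\ge3$ and $\delta>0$. A *$(d,\delta)$-expander* is a connected $d$-regular graph whose adjacency eigenvalues other than $\pm d$ have modulus at most $(1-\delta)d$. A sequence of such graphs with $M\to\infty$ is a *tree-like family* if, for every $r$, the fraction of nodes whose $r$-neighbourhood contains a cycle tends to zero.

Uniformly random $d$-regular graphs have these properties with probability tending to one [17]. Explicit examples with girth $\Omega(\ln M)$ are given in [18].

For a vector $\varphi$ indexed by the links, let
$$(P\varphi)_{i\to j}=\frac1{d-1}\sum_{k\in\mathcal N_i\setminus\{i,j\}}\varphi_{k\to i}.$$
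The matrix $P$ is doubly stochastic.

**Proposition II.1 (from [19, Prop. 3.1]).** *There are numbers $\lambda_\ell\to0$, depending only on $d$ and $\delta$, with the following property. On a $(d,\delta)$-expander, every deterministic $\varphi\ge0$ with mean entry $\bar\varphi$ satisfies*
$$|P^\ell\varphi|_{\rm rms}\le2\bar\varphi+\lambda_\ell|\varphi|_{\rm rms}.$$

Indeed, by [19], $(d-1)P$ is unitarily similar to a direct sum of blocks of size at most two. Their eigenvalues are $\pm1$ and roots of $z^2-\lambda z+d-1$, where $\lambda$ is an adjacency eigenvalue. The constant vector and, for bipartite graphs, one vector with entries $\pm1$ each contribute at most $\bar\varphi$. All other eigenvalues of $P$ are bounded away from the unit circle.

### D. Burkholder's inequality

Throughout, $p=2-\alpha$ with $0<\alpha\le1/2$, so that $(p-1)^p\ge e^{-4\alpha}$.

**Proposition II.2 (Burkholder [20]).** *Let $f$ and $g$ be martingales for one filtration, with values in Euclidean spaces and starting at zero. If corresponding increments have equal norms, then $\|f_n\|_{L^p}\ge(p-1)\|g_n\|_{L^p}$.*

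Let $u,v$ be real random variables with $\mathbb Eu=0$ and $\mathbb E[v|u]=0$. Apply the proposition in both directions to the martingales $0,u,u+v$ and $0,(u,0),(u,v)$. The ratio of $(u^2+v^2)^{p/2}$ to $|u|^p+|v|^p$ lies in $[2^{-\alpha/2},1]$. Therefore
$$e^{-5\alpha}\,\mathbb E(|u|^p+|v|^p)\le\mathbb E|u+v|^p\le e^{5\alpha}\,\mathbb E(|u|^p+|v|^p).\tag{1}$$

## III. Distributed optimization with limited communication

### A. Distributed optimization problem

**Problem III.1.**
$$\min_x\ f(x)=\sum_{i=1}^M\frac12\Big\|\sum_{j\in\mathcal N_i}B_{ij}x_j-b_i\Big\|^2=\frac12\|Bx-b\|^2 .$$

The matrix $B$ is invertible, has condition number at most $\chi\ge2$, and is known to all nodes. Node $i$ holds $b_i\in\mathbb R^m$ and outputs $\hat x_i\in\mathbb R^m$. This is an unconstrained instance of the problem in [1], with $\gamma=\chi^{-2}$.

For the lower bound, let $G$ be $d$-regular, let $m=1$, and take
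$$B=\mu I+S,\qquad b\sim N(0,I).\tag{2}$$
Here $0<\mu\le1$, and $S$ is any skew-symmetric matrix with entries $\pm1$ on the edges and zeros elsewhere. The singular values of $B$ lie in $[\mu,\mu+d]$, so we may take $\chi=2d/\mu$.

### B. Qualitative description of the argument

On a tree, each link has an ideal message that summarizes all data behind it. At any time, part of this message is available a few steps upstream but has not crossed the link. We call this part the *backlog*. A transmission moves backlog to the following links and removes only a fraction $O(\mu)$ of the variance it moves. A protocol with few transmissions must therefore move backlog in rare, large pieces.

Because the tree branches, a large piece splits into many small ones, and expansion prevents rare pieces from merging again. Splitting nearly preserves the second moment, but it increases the $p$-th moment for $p<2$. We choose $2-p$ proportional to $\mu$. The $p$-th moment of the backlog can then decrease only in time windows in which a constant fraction of the links transmit. By causality, each such window reduces it by a fraction at most $O(\mu)$.

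### C. Lower bound on the number of transmissions

Fix a deterministic $T$-round protocol for (2) on a $(d,\delta)$-expander. Append a round $T+1$ in which every node sends its output to its neighbours.

We analyse the protocol on the universal cover of $G$, which is the infinite $d$-regular tree. Each node of the tree runs the program of its image in $G$, with its own independent datum $b_i\sim N(0,1)$. For a random field $y$ on the links of the tree, let $\|y\|_p^p$ be the average, over the links of $G$, of $\mathbb E|y_e|^p$ at a lift $e$. For all fields below, the choice of lift is immaterial. Fields on nodes are treated in the same way.

Let $\theta\in[1/d,1]$ solve $\mu\theta+(d-1)\theta^2=1$, and put $\eta=\mu\theta$. Write $b_{i\to j}=b_i$, and define
$$(Ky)_{i\to j}=-\theta\sum_{k\in\mathcal N_i\setminus\{i,j\}}S_{ik}\,y_{k\to i},\qquad \omega=\sum_{r\ge0}K^rb .$$
At each link, the terms of this series are independent with variances $(1-\eta)^r$. Hence the series converges in $L^2$, and $\omega=b+K\omega$. The variables $\omega_e$ are the messages of Gaussian belief propagation [21]. Each depends only on the data on the tail side of its link.

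Set $\tau_0=e^{-25}$, fix $\ell\ge1$ with $\lambda_\ell\le\tau_0/4$, and let $\alpha=2\ell\eta$. We assume that $\mu$ is small enough that $250d^\ell\alpha\le1/2$.

Let $\Pi_e(t)$ be the record of both directions of the edge of $e$ up to round $t$, including silences. Define the estimate, the backlog and the potential by
$$Y_e(t)=\mathbb E[\omega_e\,|\,\Pi_e(t)],\qquad W(t)=\sum_{r<\ell}K^rb+K^\ell Y(t)-Y(t),\qquad\Phi(t)=\|W(t)\|_p^p .$$
For a window of rounds $(t,t']$, put
$$X=Y(t')-Y(t),\qquad F=\|X\|_p^p,\qquad \varphi=|X|^{p/2},\qquad \tau=\frac{\|P^\ell\varphi\|_2}{\|\varphi\|_2}\le1,$$
with $\tau=1$ if $X=0$. A small $\tau$ means that the flow $X$ is concentrated.

Five lemmas lead to the theorem. The first describes how backlog moves; it is an interactive relative of the distortion accumulation identity in [11]. The second and third bound the change of the potential. The fourth relates $\tau$ to transmissions, and the fifth relates the backlog to accuracy. Proofs not given here are in the appendix.

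**Lemma III.2.** *For every window and every link $e$, the following hold.*

*(a) $W(t)+K^\ell X=W(t')+X$.*

*(b) $\mathbb E[(K^\ell X)_e\,|\,W_e(t)]=0$ and $\mathbb E[W_e(t')\,|\,X_e]=0$.*

*(c) $\|Y(t+1)-Y(t)\|_p\le\|W(t)\|_p$.*

*(d) $\|K^\ell X\|_p^p\ge e^{-5\alpha}\,\|(P^\ell X^2)^{1/2}\|_p^p$.*

**Lemma III.3.** *For every window, $\|(P^\ell X^2)^{1/2}\|_p^p\ge\tau^{-\alpha}F$.*

**Lemma III.4.** *For every window,*
$$\Phi(t')\ge(1-10\alpha)\,\Phi(t)+\alpha\big(\ln(1/\tau)-15\big)F.\tag{3}$$

*Proof.* All fields in Lemma III.2(a) have mean zero. By part (b), inequality (1) applies to both sides of that identity, and gives
$$\Phi(t')+F\ge e^{-10\alpha}\big(\Phi(t)+\|K^\ell X\|_p^p\big).$$
By part (d) and Lemma III.3, the right side is at least $e^{-10\alpha}\Phi(t)+e^{-15\alpha}\tau^{-\alpha}F$. Now use $e^s\ge1+s$. ∎

**Lemma III.5.** *Let $\pi$ be the probability, averaged over the edges, that an edge carries a message during the window. There is $C_0=C_0(d,\delta)$ such that, if $G$ has girth at least $4T+C_0$, then*
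$$\tau\le\tau_0/2+4\pi^{1/4}.$$

**Lemma III.6.** *Suppose the outputs on the tree are square-integrable, and let $\varepsilon_0=\|B\hat x-b\|_2$. Then $\|W(T+1)\|_2\le(d+1)\varepsilon_0/\mu$.*

**Theorem III.7.** *There are $c,\mu_0>0$, depending only on $d$ and $\delta$, such that the following holds for $\mu\le\mu_0$ and $0<\varepsilon\le\mu^3$. Suppose that either*

*(a) $G$ is a $(d,\delta)$-expander of girth at least $4T+C_0$, or*

*(b) $G$ belongs to a given tree-like family and is sufficiently large in terms of $\mu,\varepsilon,T$.*

*Then every randomized $T$-round protocol for (2) with $|B\hat x-b|_{\rm rms}\le\varepsilon$ has transmission load at least*
$$\frac c\mu\,\ln\frac1\varepsilon .$$

*Proof.* We prove case (a). The changes for case (b) are in Appendix E.

Consider first a deterministic protocol. By the girth assumption, its load and its residual are the same on $G$ and on the tree.

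Divide $(0,T+1]$ into consecutive windows. A window that starts at $t$ ends at the first $t'$ for which $F\ge\Phi(t)$, and is then called *complete*. If there is no such $t'$, it ends at $T+1$.

*No window reduces the potential by much.* Let $X'=Y(t'-1)-Y(t)$, so that $\|X'\|_p\le\|W(t)\|_p$. Jensen's inequality gives $\|K^\ell X'\|_p\le d^{\ell/2}\|X'\|_p$. By Lemma III.2(a),
$$\|W(t'-1)\|_p\le(2+d^{\ell/2})\|W(t)\|_p .$$
Part (c) now gives $F\le(3+d^{\ell/2})^p\Phi(t)\le16d^\ell\Phi(t)$. Since $\tau\le1$, inequality (3) implies
$$\Phi(t')\ge(1-250d^\ell\alpha)\,\Phi(t)\ge e^{-1000\ell d^\ell\mu}\,\Phi(t).\tag{4}$$
In particular, the potential stays positive and the windows are non-empty.

*A complete window with few transmissions does not reduce it.* Call a window *busy* if $\pi\ge\pi_0:=(\tau_0/16)^4$. In any other window, Lemma III.5 gives $\tau\le3\tau_0/4$, so $\ln(1/\tau)\ge25$. If such a window is complete, then $F\ge\Phi(t)$, and (3) gives $\Phi(t')\ge\Phi(t)$.

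*Counting windows.* Each $W_e(0)$ is Gaussian with variance at least one, so $\|W(0)\|_p\ge1/2$. Only the last window can be incomplete. By (4) and Lemma III.6, the number of busy windows is at least
$$\frac1{1000\ell d^\ell\mu}\,\ln\frac{\mu}{2(d+1)\varepsilon_0}-1 .$$
Each busy window adds at least $\pi_0/2$ to the load, and the appended round accounts for a load of one. Thus, for some $c'=c'(d,\delta)>0$, the original protocol has load at least
$$\frac{c'}\mu\,\ln\frac{\mu}{2(d+1)\varepsilon_0}-2.\tag{5}$$

For a randomized protocol, apply (5) to each value of the coins. The bound is convex and decreasing in $\varepsilon_0^2$, so it holds on average with $\varepsilon$ in place of $\varepsilon_0$. The claim follows from $\varepsilon\le\mu^3$ when $\mu_0$ is small. ∎

**Remark III.8.** By [2, Prop. 4], the accelerated gradient iteration reaches this accuracy in $O(\mu^{-1}\ln(1/\varepsilon))$ iterations of two exchanges each. Theorem III.7 is therefore tight. The restriction on $T$ cannot be dropped. In $O(\ln M)$ rounds, the nodes of an expander can gather all data along a spanning tree and return the solution, with transmission load at most one. On the graphs of [18], case (a) covers horizons up to a constant fraction of this value.

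### D. Distributed algorithms with quantization refinement

We now match the lower bound in bits, on every network. Scale the problem so that $\|B\|=1/4$. Algorithm 1 is a damped form of the primal-dual iteration of [22]. Its quantization step decreases geometrically, as in [1], and it uses randomized rounding and integer codes, as in [23].

The quantizer $Q^k$ rounds each coordinate, independently and without bias, to an adjacent multiple of $\Delta_k$. The multiple $n\Delta_k$ is sent with a prefix code of length $O(\ln(2+|n|))$.

> **Algorithm 1.** Require $\sigma\ge|b|_{\rm rms}$. Set $\beta=1/(8\chi)$, $\Delta_k=\sigma(1-\beta)^{k/2}$ and $x^0=y^0=0$.
>
> For $k=0,1,\dots$, every node $i$ does the following.
> 1. Set $x_i^{k+1}=x_i^k+Q^k\big((B^Ty^k)_i\big)$, and send the increment to the neighbours.
> 2. Set $y_i^{k+1}=y_i^k+Q^k\big(b_i-(B(2x^{k+1}-x^k))_i-\beta y_i^k\big)$, and send the increment to the neighbours.

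**Theorem III.9.** *Let $b$ have any distribution with $|b|_{\rm rms}\le\sigma$. On every network of degree at most $d$, Algorithm 1 satisfies*
$$|Bx^k-b|_{\rm rms}\le2\sigma\Big(1-\frac1{8\chi}\Big)^{k/2}.$$
*Its bit load is at most $C(d)\,m$ per iteration.*

On grids, nested dissection [24] does much better.

**Proposition III.10.** *Let $G$ be the grid $\{1,\dots,n\}^D$, let $|b|_{\rm rms}\le\sigma$, and let $0<\varepsilon<1$. There is a protocol with $|B\hat x-b|_{\rm rms}\le\varepsilon\sigma$ whose bit load is at most $C(D)\,m\ln\chi\,\ln(\chi/\varepsilon)$. Its number of rounds is bounded independently of $n$.*

The proofs are in Appendices F and G.

## IV. Distributed control with limited communication

We consider input-coupled plants of the kind used in the example of [1].

**Problem IV.1.** Stabilize
$$z_i(t+1)=Az_i(t)+\sum_{j\in\mathcal N_i}B_{ij}u_j(t)+w_i(t),\qquad z_i,u_i\in\mathbb R^m .$$

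The matrix $A$ has spectral radius $\varrho>1$. The vectors $z_i(0)$ and $w_i(t)$ are independent standard Gaussians, and all nodes know the whole model. In period $t$, node $i$ measures $z_i(t)$, takes part in $T_0$ rounds of communication, and applies $u_i(t)$. Controllers may be nonlinear and randomized, may have unlimited memory, and may signal through the plant. The *rate* of a controller is the upper limit, as the horizon grows, of its load per period.

Fix a family of plants with a common $A$. Call a rate $R$ *sufficient* if there are finite $T_0$ and $J$ such that every plant in the family has a controller with rate at most $R$ and
$$\mathbb E\|z(t)\|^2\le JM\qquad\text{for all }t.\tag{6}$$
Let $R^\star_{\rm bit}$ and $R^\star_{\rm tr}$ be the infima of the sufficient rates, measured in bits and in transmissions. Then $R^\star_{\rm tr}\le R^\star_{\rm bit}$.

**Theorem IV.2 (Data-rate theorem).**

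*(i) For every family with degree at most $d$ and with $B$ of condition number at most $\chi$,*
$$R^\star_{\rm bit}\le C(d)\,m\,\chi\ln\varrho .$$

*(ii) There are $c_1,\chi_0>0$, depending only on $d$ and $\delta$, such that the following holds. On every tree-like family and for every $\chi\ge\chi_0$, the coupling $B=(\frac{2d}\chi I+S)\otimes I_m$ has condition number at most $\chi$ and*
$$R^\star_{\rm tr}\ge c_1\chi\ln\varrho-1 .$$

*(iii) Suppose in (ii) that the girth is $\Omega(\ln M)$, and fix $T_0$. Then controllers with transmission rate at most $\frac12c_1\chi\ln\varrho-1$ can satisfy (6) only with $J\ge M^{\Omega(1)}$.*

*(iv) If the networks in (i) are $D$-dimensional grids, then*
$$R^\star_{\rm bit}\le C(D)\,m\ln\chi\,\ln\varrho .$$

*Proof. Parts (i) and (iv).* Group the periods into blocks of length $N$, and put $\sigma=2\sum_{s=0}^N\|A^s\|$. Suppose that $|z|_{\rm rms}\le2$ at the start of a block.

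Apply no input before the last period of the block. In that period, set $b_i=-Az_i(t)$, so that $|b|_{\rm rms}\le\sigma$. Compute and apply an input with $|Bu-b|_{\rm rms}\le1$. The next block again starts with $|z|_{\rm rms}\le2$, and (6) holds with $J=m\sigma^2$.

By Theorem III.9, a block costs $O(m\chi\ln\sigma)$ bits per link. On grids, Proposition III.10 gives $O(m\ln\chi\,\ln(\chi\sigma))$. In both cases the number of rounds is independent of $M$. The claims follow because $N^{-1}\ln\sigma\to\ln\varrho$ as $N\to\infty$.

*Parts (ii) and (iii).* Let $\mu=2d/\chi$ and $B_0=\mu I+S$. Take a controller with transmission rate at most $R$ that satisfies (6). For every $N$, there is $t_0$ such that the periods $t_0+1,\dots,t_0+N$ have total load at most $NR+1$.

Choose a unit vector $v$ with $\|v^TA^N\|=\|A^N\|\ge\varrho^N$, and put
$$b_i=v^TA^Nw_i(t_0)/\|A^N\| .$$
These variables are independent standard Gaussians. Regard everything else as shared coins: the initial state, the orthogonal components of $w(t_0)$, all other disturbances, and the coins of the controller.

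The nodes can then simulate these $N$ periods with a static protocol whose private data are the $b_i$. To reproduce the measurements, they exchange their inputs in one additional round per period. This protocol has $N(T_0+1)$ rounds and load at most $N(R+1)+1$.

Since $B=B_0\otimes I_m$ commutes with $I\otimes A$,
$$\frac{v^Tz_i(t_0+N+1)}{\|A^N\|}=(b+B_0y+g)_i,\qquad y_i=\sum_{s=1}^N\frac{v^TA^{N-s}u_i(t_0+s)}{\|A^N\|},$$
where $g$ depends only on the coins. Node $i$ can output $\hat x_i=-y_i-(B_0^{-1}g)_i$. By (6), $|B_0\hat x-b|_{\rm rms}\le\varepsilon:=\sqrt J\varrho^{-N}$. Whenever Theorem III.7 applies, we obtain, with $c_1=c/(2d)$,
$$N(R+1)+1\ge c_1\chi\big(N\ln\varrho-\tfrac12\ln J\big).\tag{7}$$

For (ii), fix $N$ so large that $\varepsilon\le\mu^3$, and apply case (b) to a large member of the family. Divide (7) by $N$ and let $N\to\infty$.

For (iii), take the largest $N$ allowed by case (a), which is $\Omega(\ln M)$. If $\varepsilon>\mu^3$, then $J\ge\mu^6\varrho^{2N}$. Otherwise (7) gives $\ln J\ge N\ln\varrho-2/(c_1\chi)$. ∎

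**Remark IV.3.** The lower bound in (ii) does not depend on $T_0$ or $J$. It cannot be avoided by faster links or by a looser performance requirement, as long as both are independent of the size of the network.

## V. Appendix

### A. Proof of Lemma III.2

Remove a finite set of edges from the tree. Reveal the messages on these edges, including silences, one at a time and round by round. We claim that at every stage, the data in the remaining components are conditionally independent.

This is true initially. The next message is a function of the data in the sender's component and of the messages that entered that component in earlier rounds. Conditioning on it changes only the factor of that component, which proves the claim.

The same induction shows that if a component meets just one removed edge, its factor is its conditional law given the messages revealed on that edge. In particular, the estimate of $\omega_k$ changes only when a message along the link $k$ is revealed.

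Let $\mathcal U$ be the set of the $(d-1)^\ell$ links that lie $\ell$ steps upstream of $e$, so that
$$(K^\ell y)_e=\theta^\ell\sum_{k\in\mathcal U}\pm y_k .$$
Remove the edges of $e$ and $\mathcal U$. Let $\mathcal G(t)$ be generated by their records up to round $t$ and by the data of the finite component between them. We have $\omega=\sum_{r<\ell}K^rb+K^\ell\omega$, so the claim gives
$$Z(t):=\mathbb E[\omega_e\,|\,\mathcal G(t)]=Y_e(t)+W_e(t).$$

Part (a) follows from the definition of $W$.

For (b), $(K^\ell X)_e=Z(t')-Z(t)$ is a martingale increment, and $W_e(t)$ is $\mathcal G(t)$-measurable. Also, $\mathbb E[W_e(t')\,|\,\Pi_e(t')]=0$, and $X_e$ is a function of $\Pi_e(t')$.

For (c), the message $s$ sent along $e$ in round $t+1$ is $\mathcal G(t)$-measurable. Hence
$$Y_e(t+1)-Y_e(t)=\mathbb E[W_e(t)\,|\,\Pi_e(t),s],$$
and conditional expectation is a contraction in $L^p$.

For (d), reveal the messages on the edges of $\mathcal U$ one at a time. The estimates of the $\omega_k$, $k\in\mathcal U$, form a vector martingale in which at most one coordinate changes at each step. Its increments therefore have the same norms as those of the signed sum of its coordinates. Proposition II.2 gives
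$$\mathbb E|(K^\ell X)_e|^p\ge e^{-4\alpha}\,\mathbb E\Big(\theta^{2\ell}\sum_{k\in\mathcal U}X_k^2\Big)^{p/2}.$$
The expression in parentheses equals $(1-\eta)^\ell(P^\ell X^2)_e$, and $(1-\eta)^\ell\ge e^{-\alpha}$. Averaging over $e$ completes the proof. ∎

### B. Proof of Lemma III.3

Assume $F>0$. Let $e$ be a lift of a uniformly random link of $G$, and let $k$ be uniform among the links $\ell$ steps upstream of $e$. The image of $k$ is also uniform.

Put $u=(P^\ell X^2)_e^{p/2}$, $h=|X_k|^p$ and $U=\mathbb Eu$. Then $\mathbb Eh=F$. Since $h=0$ whenever $u=0$, we may restrict all expectations to $u>0$.

Averaging over $k$, and using the Cauchy–Schwarz inequality in the second relation, gives
$$\mathbb E\big[u^{1-2/p}h^{2/p}\big]=U,\qquad \mathbb E\sqrt{uh}=\mathbb E\big[\sqrt u\,(P^\ell\varphi)_e\big]\le\tau\sqrt{UF}.$$
With $a=2\alpha/(2+\alpha)$, we have the identity
$$h=\big(\sqrt{uh}\big)^a\big(u^{1-2/p}h^{2/p}\big)^{1-a}.$$
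Hölder's inequality yields $F\le\tau^a(UF)^{a/2}U^{1-a}$. Since $a/(1-a/2)=\alpha$, this says that $F\le\tau^\alpha U$. ∎

### C. Proof of Lemma III.5

Let $\mathcal A_e$ be the event that the edge of $e$ carries a message in the window. Given $\Pi_e(t)$, the variable $X_e$ has mean zero and is constant outside $\mathcal A_e$. Hence $\mathbb E|X_e|\le2\mathbb E[|X_e|1_{\mathcal A_e}]$. Hölder's inequality gives $\|X\|_1\le2\pi^{1-1/p}\|X\|_p$. As $p\ge3/2$,
$$\|\varphi\|_1\le\|X\|_1^{p/2}\le2\pi^{1/4}\|\varphi\|_2.\tag{8}$$

The variable $\varphi_e$ is a function of the data within distance $T+1$ of the tail of $e$. If $C_0\ge2\ell+8$, the same functions define a field on $G$ with the same values of $\|\varphi\|_1$, $\|\varphi\|_2$ and $\|P^\ell\varphi\|_2$.

Let $\bar\varphi$ be the mean entry of this field on $G$. Entries whose tails are more than $2T+2$ apart are independent. If $V$ is the size of a ball of radius $2T+2$, it follows that
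$$\operatorname{Var}\bar\varphi\le(V/M)\,\|\varphi\|_2^2 .$$
Balls at least double in size at each step while they are trees. For large $C_0$, we therefore have $2\sqrt{V/M}\le\tau_0/4$.

Apply Proposition II.1 to each realization, and then use (8):
$$\|P^\ell\varphi\|_2\le\lambda_\ell\|\varphi\|_2+2\,\mathbb E\bar\varphi+2\sqrt{\operatorname{Var}\bar\varphi}\le\big(\tau_0/2+4\pi^{1/4}\big)\|\varphi\|_2 .$$
∎

### D. Proof of Lemma III.6

For a field $x$ on the nodes, put $(Ex)_{i\to j}=x_i/\theta+S_{ij}x_j$. Using $S_{ik}S_{ki}=-1$ and $1/\theta-(d-1)\theta=\mu$, we find
$$\big((I-K)Ex\big)_{i\to j}=(Bx)_i.\tag{9}$$
Let $v=\omega-E\hat x$ and $r=b-B\hat x$. Then $((I-K)v)_{i\to j}=r_i$. Define
$$x_i=\frac\theta{1+\theta^2}\Big(r_i-\theta\sum_{k\in\mathcal N_i\setminus\{i\}}S_{ik}v_{k\to i}\Big)=\frac\theta{1+\theta^2}\big(v_{i\to j}-\theta S_{ij}v_{j\to i}\big).$$
The second expression holds for every neighbour $j$, and it shows that $Ex=v$. By (9), $Bx=r$.

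Skew-symmetry makes the average of $\mathbb E[x_i(Sx)_i]$ vanish. Hence $\mu\|x\|_2\le\|r\|_2=\varepsilon_0$, and $\|v\|_2\le(d+1)\varepsilon_0/\mu$.

After the appended round, $(E\hat x)_e$ is a function of $\Pi_e(T+1)$. Thus $\|\omega-Y(T+1)\|_2\le\|v\|_2$. By Appendix A, $W_e(T+1)$ is a conditional expectation of $\omega_e-Y_e(T+1)$, which proves the claim. ∎

### E. Proof of Theorem III.7(b)

The parameters $\mu,\varepsilon,T$ are fixed. The terms $o(1)$ refer to $M\to\infty$ and are uniform over protocols and coins.

Each coordinate of $B^{-1}b$ is Gaussian with variance at most $\mu^{-2}$. We can therefore clip all outputs to an interval depending only on $\mu$ and $\varepsilon$, in such a way that $|\hat x-B^{-1}b|_{\rm rms}\le2\varepsilon/\mu$. The residual is then at most $2(d+1)\varepsilon/\mu$.

All but $o(M)$ nodes have a tree as their $(T+\ell+3)$-neighbourhood. Around these nodes, the protocol has the same law on $G$ and on the cover. The outputs are bounded, and a link carries at most $T+1$ messages. The mean-square residual and the load thus change by $o(1)$ when we pass to the cover.

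Among the lemmas, only Lemma III.5 uses the girth. In its proof, set $\varphi_e=0$ on $G$ whenever the $(T+2)$-neighbourhood of the tail of $e$ contains a cycle. On the cover, $\mathbb E\varphi_e^2\le1/\eta$ for every $e$. The three norms used in that proof therefore change by $o(1)$, and also $V/M=o(1)$.

In a complete window, (4) gives $\|\varphi\|_2^2\ge\Phi(t)\ge2^{-T-3}$. Consequently $\tau\le\tau_0/2+4\pi^{1/4}+o(1)$. This is still at most $\tau_0$ if the window is not busy.

The bound (5) thus holds up to $o(1)$. After averaging over the coins, it holds with $\varepsilon_0=3(d+1)\varepsilon/\mu$. Since $\varepsilon\le\mu^3$, the logarithm in (5) is at least $\frac14\ln(1/\varepsilon)$ when $\mu_0$ is small. ∎

### F. Proof of Theorem III.9

Let $x^\star=B^{-1}b$, and fix a singular value $s\in[2\beta,1/4]$ of $B$. Let $\xi$ and $\zeta$ be the components of $x^k-x^\star$ and $y^k$ along the corresponding right and left singular vectors. They evolve as
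$$\begin{pmatrix}\xi\\ \zeta\end{pmatrix}^{+}=\Gamma\begin{pmatrix}\xi\\ \zeta\end{pmatrix}+\begin{pmatrix}n_1\\ n_2-2sn_1\end{pmatrix},\qquad\Gamma=\begin{pmatrix}1&s\\-s&1-2s^2-\beta\end{pmatrix}.$$
The rounding errors $n_1,n_2$ are successive martingale differences, each with conditional variance at most $\Delta_k^2/4$.

For $v=(\xi,\zeta)$, define
$$V(v)=-\det(v,\Gamma v)/s=\xi^2+\zeta^2+(2s+\beta/s)\,\xi\zeta .$$
Then $\frac12\|v\|^2\le V(v)\le\frac32\|v\|^2$ and $V(\Gamma v)=\det(\Gamma)V(v)$. Hence
$$\mathbb EV_{k+1}\le(1-s^2-\beta)\,\mathbb EV_k+\Delta_k^2 .$$
By induction, $s^2\mathbb EV_k\le(1-\beta)^k(s^2\mathbb EV_0+\sigma^2)$. The sum of $s^2V_0$ over the singular values is $\|b\|^2$. Summing therefore gives
$$|Bx^k-b|_{\rm rms}^2+|B^Ty^k|_{\rm rms}^2\le4\Delta_k^2 ,$$
which proves the error bound.

Since $\beta\le s/2$, the same inequality shows that both arguments of $Q^k$ have root mean square at most $7\Delta_k$. By Jensen's inequality, the expected code length averaged over the coordinates is bounded by an absolute constant. Each code word is sent over at most $d$ links. ∎

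### G. Proof of Proposition III.10

It suffices to reduce the residual from $\sigma$ to $\sigma/\chi$ with bit load $O(m\ln^2\chi)$. The nodes can then exchange their rounded outputs and repeat the procedure on the residual. Constants in this proof depend only on $D$.

Scale so that $\|B\|=1$, and put $H=B^TB$ and $g=B^Tb$. Then $\chi^{-2}I\preceq H\preceq I$, and $H$ couples only nodes within distance two.

*Decoupling.* Partition the grid by a uniformly shifted lattice of cubes of side $2^L$. Let $H_0\succeq\chi^{-2}I$ be the corresponding block-diagonal part of $H$. With $x^\star=B^{-1}b$,
$$H_0^{-1}g-x^\star=H_0^{-1}(H-H_0)x^\star .$$
A node lies within distance two of another cube with probability $O(2^{-L})$, and only such entries of $x^\star$ contribute. The error therefore has root mean square $O(\chi^32^{-L/2}\sigma)$. This is at most $\sigma/(2\chi)$ for some $L=O(\ln\chi)$.

*Solving $H_0x=g$.* Subdivide each cube dyadically, and give each non-empty sub-cube $Q$ a leader. Let $\partial Q$ be the set of its nodes within distance two of its complement, and let $Q^\circ$ be the rest. Define
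$$\tilde g_Q=g_{\partial Q}-H_{\partial Q,Q^\circ}H_{Q^\circ,Q^\circ}^{-1}\,g_{Q^\circ}.$$
Eliminating the interiors of the children of $Q$ leaves a system on their boundaries. Its matrix is known offline, and its right side consists of the children's vectors $\tilde g$.

In an upward pass, each leader can thus compute $\tilde g_Q$ and send it to its parent. The top leader solves its reduced system. In a downward pass, each leader receives $x_{\partial Q}$ and computes the boundary values of its children.

At level $j$, these passes move $O(mn^{D-1}(n2^{-j}+1))$ numbers over $O(\min(2^j,n))$ links each. This is $O(m)$ numbers per link and level, on average. The number of rounds is $O(2^L)$.

*Rounding.* Round all transmitted numbers to multiples of $\Delta$, including the entries of $b$ exchanged to form $g$. An error in this first exchange or in the upward pass acts as a perturbation of $g$. An error in the downward pass perturbs the solution inside the receiving cube by at most $1+\chi^2$ times its norm. The total error has root mean square $O(L\chi^2\Delta)$. This is at most $\sigma/(2\chi)$ for $\Delta=\sigma\chi^{-O(1)}$.

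At each level, the expected sum of squares of the transmitted integers, counted once per link traversed, is at most $\chi^{O(1)}mM$. By Jensen's inequality, each level has bit load $O(m\ln\chi)$. There are $O(\ln\chi)$ levels. ∎
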